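# Barrier Heights in Bandits with Feedback Graphs and Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

With unit switching costs, every non-complete undirected feedback graph has minimax regret of order $T^{2/3}$. The loss sequences that prove this separate good actions by poor ones. We ask how poor the separating actions have to be. View the cumulative losses as a landscape on a connected feedback graph, and let $H$ be the height of the largest barrier that ever separates two actions. We give an algorithm that does not know $H$ and has regret
$$\tilde O\Big(\min\big\{\sqrt{\Gamma T}+(\Gamma HT)^{1/3},\ \gamma^{1/3}T^{2/3}\big\}\Big).$$
Here $\gamma$ is the domination number, and $\Gamma$ is a resistance parameter that equals $2$ for stars of any size. Thus adversarial losses with a unimodal landscape admit $\sqrt T$ regret on every connected graph, switching costs included. We show that the dependence on $H$ and $T$ is optimal, up to logarithms, on every graph with an induced four-vertex path and on large stars.

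## 1 Introduction

In online learning with a *feedback graph* (Mannor and Shamir, 2011), a player repeatedly selects a vertex, suffers its loss, and observes the losses of that vertex and its neighbors. The complete graph gives prediction with expert advice, and the graph with only self-loops gives the multi-armed bandit. The regret grows like $\sqrt T$ on these graphs and on all graphs between them.

A charge for changing actions alters this picture. The rate remains $\sqrt T$ for experts (Kalai and Vempala, 2005), but becomes $T^{2/3}$ for bandits (Arora et al., 2012; Dekel et al., 2014). Rangi and Franceschetti (2019) studied general feedback graphs with switching costs. Arora, Marinov and Mohri (2019) identified the domination number $\gamma$ as the relevant parameter, and showed that one missing edge already forces regret $\tilde\Omega(T^{2/3})$. Cesa-Bianchi et al. (2026) recently determined the minimax regret of every graph. For non-complete undirected graphs it is $\tilde\Theta(\min\{T,\gamma^{1/3}T^{2/3}\})$.

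These worst-case results leave one feature of the hard instances unexplained. Arora et al. (2019) hide the best action among non-adjacent vertices and give loss one to the vertices between them. Their Appendix C points out that the construction of Rangi and Franceschetti, in which those vertices are only slightly worse, is easy to learn. So the hardness seems to depend on a barrier between the good actions. How much regret can an adversary force with a barrier of a given height?

We measure barriers by the *depth* $H$ of the cumulative losses: how far one must climb above the worse of two actions to walk from one to the other in the feedback graph. This is a version of the critical depth that governs simulated annealing (Hajek, 1988). Every loss sequence has a depth between $0$ and $T$.

We make two contributions. The first is an algorithm whose regret on any fixed connected graph is
$$\tilde O\big(\sqrt T+(HT)^{1/3}\big)$$
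for all $H$ simultaneously. It also retains the minimax guarantee $\tilde O(\gamma^{1/3}T^{2/3})$. Hence the rate $T^{2/3}$ requires a barrier of nearly linear height. For example, the barrier used by Rangi and Franceschetti has height about $T^{2/3}$, and no loss sequence of that depth can force more than $\tilde O(T^{5/9})$ regret. On stars, our bound depends only polylogarithmically on the number of actions.

The second contribution is a matching lower bound on every graph with an induced four-vertex path, and on stars with at least $T^{1/3}$ vertices. We also show that the graph dependence of the first term is optimal on trees, and that of both terms on paths, as long as these terms are at most $T^{2/3}$. For fixed non-complete graphs without an induced four-vertex path, a gap remains at intermediate depths.

Section 2 defines the depth and the graph parameter. Section 3 presents the algorithm, and Section 4 the lower bounds. Further related work and the proofs are in the appendices.

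## 2 Problem Setup and Notation

Let $G=(V,E)$ be a known, connected, undirected graph with $K\ge2$ vertices and a self-loop at each vertex. An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^V$, where $T\ge 2$. In round $t$ the player selects $a_t\in V$ and observes $\ell_t$ at $a_t$ and its neighbors. The first action counts as a switch. The regret of an algorithm $\mathcal A$ is
$$R_T(\mathcal A)=\max_{i\in V}\ \mathbb E\sum_{t=1}^T\Big(\ell_t(a_t)+\mathbb 1\{a_t\ne a_{t-1}\}-\ell_t(i)\Big).$$

Let $L_t=\sum_{s\le t}\ell_s$, and let $g_t(i)=L_t(i)-\min_jL_t(j)$ be the *gap* of action $i$. For $\rho\ge1$ and $H\ge0$, a loss sequence is **$(\rho,H)$-shallow** if, for every $t\le T$, every two actions $i,j$ are joined by a path whose vertices $v$ all satisfy
$$g_t(v)\le\rho\max\{g_t(i),g_t(j)\}+H.$$
The path may change with $t$. The **depth** of the sequence is the least $H$ for which it is $(1,H)$-shallow.

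Depth zero means that each $L_t$ is unimodal, in the sense that its sublevel sets are connected. Arbitrary convex losses on a path graph are an example. Taking $\rho>1$ discounts barriers in front of actions that are themselves poor.

Write $\operatorname{int}(P)$ for the vertices of a path $P$ other than its ends. Define
$$\Gamma=1+\min_{\pi}\ \max_{P}\sum_{v\in\operatorname{int}(P)}\frac1{\pi(v)},$$
where $\pi$ ranges over distributions on $V$ and $P$ over induced paths. Then $\Gamma=1$ for complete graphs, $\Gamma=2$ for stars with $K\ge3$, and $\Gamma=1+(K-2)^2$ for paths. In general $\Gamma\le K^2$.

Fix a minimizer $\pi$, and let $U$ be the set of vertices interior to some induced path. Each $v\in U$ has $1/\pi(v)\le\Gamma-1$, so $|U|\le\Gamma-1$.

We set $\Lambda=\lceil20\ln(KT)\rceil\ge28$. The symbol $\lesssim$ hides absolute constants, and tildes hide powers of $\Lambda$. The unit vector at $i$ is $e_i$, and $|x|$ is the sum of the entries of a nonnegative vector $x$. Inequalities between vectors and functions of vectors are coordinatewise.

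## 3 A Mini-batch Algorithm That Adapts to the Depth

The algorithm compares distant actions by adding up loss differences along a path. Each of these differences is visible from an endpoint of its edge, without switching. Proofs for this section are in Appendix B.

The rate comes from the following calculation. With a regret budget of $n$, an action with gap $H$ can be played a fraction $n/(n+H)$ of the time. This will support mini-batches of length about $n^2/(n+H)$, each at constant cost. Covering $T$ rounds with $n$ such batches requires $n^3\approx T(n+H)$, that is, $n\approx\sqrt T+(HT)^{1/3}$.

### 3.1 Comparing Actions along Paths

Long visits produce estimates with large variance when a loss difference persists over time. A persistent difference between adjacent actions can, however, be exploited. Following Cesa-Bianchi et al. (2026), we let this gain pay for the variance.

A **duel** between adjacent actions $v$ and $i$, on a set of $b$ rounds, draws $\xi$ uniformly from $[-b,b]$. In each of these rounds it plays $i$ if the sum of $\ell_t(i)-\ell_t(v)$ over its earlier rounds is less than $\xi$, and plays $v$ otherwise.

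Algorithm 1 runs one mini-batch. It receives an integer $n\ge1$, distributions $p$ and $q>0$, and nonnegative vectors $u,\kappa$ satisfying
$$q\le2p,\qquad u\le p,\qquad u>0\text{ on }U,\qquad\kappa\le2p/n.\tag{1}$$
Here $p$ is the desired distribution of play. The vector $u$ is the part of $p$ reserved for connecting actions, and $\kappa(i)$ is the price of variance in the estimate for $i$.

---

**Algorithm 1: One mini-batch**

1. Let $V_0=\{o:q(o)\ge1/(2K)\}$, and let $q'$ be $q$ conditioned on $V_0$. For each root $o\in V_0$:
   - Set $r=p+(e_o-q')/8$.
   - Take a shortest-path tree rooted at $o$, where a path $P$ has length $\sum_{v\in\operatorname{int}(P)}1/u(v)$.
   - Let $\operatorname{ch}(v)$ be the children of $v$, let $S$ be the set of vertices with children, and let $\bar\kappa(i)$ be the sum of $\kappa$ over the subtree of $i$, including $i$.
   - For $v\in S$, set
$$\lambda_v=\frac1n+\sum_{i\in\operatorname{ch}(v)}\frac{\bar\kappa(i)}{r(v)}+\max_{i\in\operatorname{ch}(v)}\frac{\bar\kappa(i)}{r(i)},\qquad\lambda(o)=\sum_{v\in S}\lambda_v.$$

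2. Let the batch length $B$ be the smaller of $\lfloor1/(200\max_{o\in V_0}\lambda(o))\rfloor$ and the number of remaining rounds. If $B=0$, return $\hat\ell=0$.

3. Draw $o\sim q'$ and use its tree. For $v\in S$ and $i\in\operatorname{ch}(v)$, set
$$\mu_v=\frac{\lambda_v}{2\lambda(o)}+\frac{r(v)}{2r(S)},\qquad b_v=\Big\lceil\frac{Br(v)}{2\mu_v}\Big\rceil,\qquad\nu_i=\frac{48B\bar\kappa(i)}{\mu_vr(v)},\qquad\bar\nu_v=1-\sum_{i\in\operatorname{ch}(v)}\nu_i.$$
Set $\psi_v=e_v+\frac12\sum_{i\in\operatorname{ch}(v)}\nu_i(e_i-e_v)$ and $\psi=\frac12\sum_{v\in S}r(v)\psi_v$.

4. Draw $v\sim\mu$ and a uniformly random window $I$ of $b_v$ cyclically consecutive rounds of the batch. Outside $I$, play a single action drawn independently from $(r-\psi)/(1-|\psi|)$.

5. On $I$, choose one of the following options.
   - For each $i\in\operatorname{ch}(v)$, with probability $\nu_i$: run a duel between $v$ and $i$, and return $\hat\ell=0$.
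   - With probability $\bar\nu_v$: play $v$. For each $i\in\operatorname{ch}(v)$ and each $j$ in the subtree of $i$, return
$$\hat\ell(j)=\frac{B}{\bar\nu_v\mu_vb_v}\sum_{t\in I}\big(\ell_t(i)-\ell_t(v)\big).$$
All other entries are zero.

---

As in the adaptive mini-batches of Arora et al. (2019), the length of a visit to $v$ scales with the probability $r(v)$ of that action. The length $B$ of the whole batch is fixed before any of its random choices are made.

**Lemma 3.1.** *Under (1), Algorithm 1 is well defined, $B\le n/200$, and $\|\hat\ell\|_\infty\le n/8$. Let $\bar\ell$ be the sum of the loss vectors in the batch. Then $\mathbb E[\hat\ell(i)-\hat\ell(j)]=\bar\ell(i)-\bar\ell(j)$ for all $i,j$. The expected cost of the batch, including switches, is at most*
$$\langle p,\bar\ell\rangle-3\,\mathbb E\langle\kappa,\hat\ell^{\,2}\rangle+5.$$

### 3.2 Algorithm for Unknown Landscapes

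The player must choose paths in an estimated landscape, and this landscape can contain false barriers. An action that was poor for a long time is rarely visited and accumulates a large estimation error. The error remains if the action later recovers.

We handle this by betting on recoveries. At each scale $\theta$, a small weight is placed on the estimated gap of each action falling by $\Lambda\theta$. The analysis shows that a large distortion of the landscape is accompanied, with high probability, by a winning bet at a comparable scale. Its gain pays for the additional batches.

---

**Algorithm 2: Depth-adaptive mini-batching**

Set $\hat L_0=0$ and $\bar N=\min\{T,\lceil\gamma^{1/3}T^{2/3}\rceil\}$. Let $\Phi_n(L)=-n\ln\sum_ie^{-L(i)/n}$. For $n=1,\dots,\bar N$, while rounds remain:

1. Compute the estimated gaps, the exponential weights and the exploration weights:
$$y_n(i)=\hat L_{n-1}(i)-\Phi_n(\hat L_{n-1}),\qquad q_n(i)=e^{-y_n(i)/n},\qquad u_n(i)=\frac{\pi(i)}4\cdot\frac n{n+y_n(i)}.$$

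2. For each scale $\theta\in\{1,2,4,\dots,2^{\Lambda-1}\}$, set
$$w_n^\theta(i)=\sum_{m\le n}\mathbb 1\{y_m(i)\le\Lambda^5\theta\}\exp\Big(\frac{y_m(i)-y_n(i)}\theta-\Lambda\Big).$$
Call $\theta$ *active* if $n\le\theta$ and $|w_m^\theta|<1$ for all $m\le n$.

3. With sums taken over the active scales, set
$$x_n=u_n+\frac1{4\Lambda}\sum_\theta w_n^\theta,\qquad p_n=(1-|x_n|)q_n+x_n,\qquad\kappa_n=\frac{q_n}n+\frac{u_n}{n+y_n}+\frac1{4\Lambda}\sum_\theta\frac{w_n^\theta}\theta.$$

4. Run Algorithm 1 on $(n,p_n,q_n,u_n,\kappa_n)$, receive $\hat\ell_n$, and set $\hat L_n=\hat L_{n-1}+\hat\ell_n$.

If rounds remain after batch $\bar N$, finish with the worst-case procedure in Appendix B.4.

---

Since $y_n\ge0$ and $|x_n|\le1/2$, these inputs satisfy (1).

**Theorem 3.2.** *For every $\rho\ge1$, every $H\ge0$ and every $(\rho,H)$-shallow loss sequence, Algorithm 2 satisfies*
$$R_T\lesssim\min\Big\{\Lambda^7\sqrt{\rho\Gamma T}+\Lambda^5(\Gamma HT)^{1/3},\ \Lambda\gamma^{1/3}T^{2/3}\Big\}.$$

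The algorithm uses neither $\rho$ nor $H$. Any distribution that is positive on $U$ can replace $\pi$, with the corresponding value in place of $\Gamma$. We have not optimized the logarithms.

## 4 Lower Bound

Let $R_T^*(H)$ be the minimax regret over sequences of depth at most $H$, for a player who knows $H$.

### 4.1 Lower Bound for Sequences of Bounded Depth

We always have $R_T^*(0)\gtrsim\sqrt T$. To see this, give two adjacent actions independent fair losses in $\{0,1\}$, and give every other action loss one. Every such sequence has depth zero.

For larger depths, we place the random walk of Dekel et al. (2014) on an induced tree and raise the interior of the tree by about $H/T$ per round. We then tilt the losses across the edges that the player rarely observes. The proof is in Appendix C.

**Theorem 4.1.** *Let $\sqrt T\le H\le T$. Up to an absolute constant, $\Lambda R_T^*(H)$ is at least*

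- *(a) $(HT)^{1/3}$, if $G$ has an induced path on four vertices;*
- *(b) $\min\{(\Gamma HT)^{1/3},T^{2/3}\}$, if $G$ is a path with $K\ge4$;*
- *(c) $\min\{(HT)^{1/3},\sqrt{KT}\}$, if $G$ is a star with $K\ge3$;*
- *(d) $\min\{\sqrt{\Gamma T},T^{2/3}\}$, if $G$ is a tree.*

Combining these bounds with Theorem 3.2 gives the rate.

**Corollary 4.2.** *For every fixed connected graph with an induced four-vertex path, and uniformly over stars with $K\ge T^{1/3}$,*
$$R_T^*(H)=\tilde\Theta\big(\sqrt T+(HT)^{1/3}\big)\qquad\text{for all }0\le H\le T.$$

### 4.2 Lower Bound for Other Graphs and for the Final Landscape

On any non-complete graph, the adversary can use the $\tilde\Omega(T^{2/3})$ lower bound of Arora et al. (2019) with horizon $\lfloor H\rfloor$, and then set all losses to zero. No gap exceeds $H$, so $R_T^*(H)=\tilde\Omega(\sqrt T+H^{2/3})$. For a fixed graph without an induced four-vertex path, this matches Theorem 3.2 when $H\le\sqrt T$ and when $H$ is linear in $T$. We have not determined the rate in between.

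Small depth at time $T$ alone would not suffice in Theorem 3.2. On the three-vertex path, use the first $\lfloor T/3\rfloor$ rounds to force regret $\tilde\Omega(T^{2/3})$ against some action $i$. Afterwards, set $\ell_t(j)=\operatorname{dist}(i,j)/2$. The regret against $i$ cannot decrease, yet $L_T$ is nondecreasing along every path leaving $i$ and is therefore unimodal.

## 5 Conclusion

On a connected feedback graph, the cost of switching is controlled by the barriers in the cumulative loss landscape. One algorithm moves from the rate $\sqrt T$ to the rate $T^{2/3}$ as these barriers grow, and it does so optimally on every graph with an induced four-vertex path. Two questions remain: the rate at intermediate depths on the other graphs, starting with the three-vertex path, and the optimal graph parameter in general.

## A Related Work

The closest work in technique is that of Cesa-Bianchi et al. (2026). They obtain $\tilde O(\sqrt T)$ regret when every pair of actions has a member that observes both. The principle that reacting to observed differences pays for estimation variance is theirs. Among undirected graphs, their condition holds only for complete graphs. We apply the principle along paths whose interior actions are costly, unknown in advance, and changing. Our duel is a two-action form of the lazy algorithm of Kalai and Vempala (2005).

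Rates below $T^{2/3}$ with switching costs are also known under stochastic gap assumptions (Rouyer et al., 2021; Amir et al., 2022) and with extra observations (Shi et al., 2022; Cheng et al., 2023). Unimodality on a graph has been studied for stochastic bandits (Yu and Mannor, 2011; Combes and Proutiere, 2014). Our rate has the form found by Seldin et al. (2014) for paid observations without switching costs, with $H/T$ as the price of an observation.

The weights $u_n$ are a form of inverse-gap exploration (Abe and Long, 1999). The weights $w_n^\theta$ are related to fixed share (Herbster and Warmuth, 1998). Paying for unreliable estimates with negative regret has precedents in Auer and Chiang (2016) and Agarwal et al. (2017). Adding independent noise to the multi-scale random walk, as we do in the lower bound, follows Shi et al. (2022) and Cheng et al. (2023).

## B Proofs from Section 3

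### B.1 A Single Mini-batch

*Proof of Lemma 3.1.* The set $V_0$ has $q$-mass at least $1/2$, so $q'\le4p$. Hence $r$ is a distribution, and
$$r\ge p/2+e_o/8,\qquad\kappa\le4r/n,\qquad\mathbb E\,r=p.\tag{2}$$
Since $\lambda(o)\ge1/n$, we have $B\le n/200$. The case $B=0$ is trivial, so assume $B\ge1$ and condition on $o$.

**Feasibility.** By the choice of $B$, we have $\mu_v\ge\max\{100B\lambda_v,\ r(v)/2\}$. This gives $1\le b_v\le B$ and
$$\sum_{i\in\operatorname{ch}(v)}\nu_i\le48B\lambda_v/\mu_v\le1/2.$$
In the vector $\psi$, a vertex $i$ receives at most $r(i)/2$ from its own term. From the term of its parent $v$ it receives
$$\frac{r(v)\nu_i}4=\frac{12B\bar\kappa(i)}{\mu_v}\le\frac{12B\lambda_v}{\mu_v}\,r(i)\le\frac{r(i)}2.$$
Thus $\psi\le r$ and $|\psi|\le1/2$, so all the distributions in the algorithm are valid.

**Estimates.** We have $\|\hat\ell\|_\infty\le2B/\mu_v\le1/(50\lambda_v)\le n/8$. Given $v$, each round lies in $I$ with probability $b_v/B$. Each edge $(v,i)$ on the tree path from $o$ to $j$ therefore contributes $\bar\ell(i)-\bar\ell(v)$ to $\mathbb E\hat\ell(j)$. These terms add up to $\bar\ell(j)-\bar\ell(o)$, so differences are unbiased.

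Let $X_i=\sum_{t\in I}(\ell_t(i)-\ell_t(v))$ and $Y_v=\sum_{i\in\operatorname{ch}(v)}\bar\kappa(i)\,\mathbb E[X_i^2\mid v]$. Using $\bar\nu_v\ge1/2$ and $\mu_vb_v\ge Br(v)/2$, we get
$$\mathbb E\langle\kappa,\hat\ell^{\,2}\rangle=\sum_{v\in S}\frac{B^2Y_v}{\bar\nu_v\mu_vb_v^2}\le\sum_{v\in S}\frac{4BY_v}{r(v)b_v}.\tag{3}$$

**Duels.** Consider a duel with loss differences $\delta_1,\dots,\delta_b$ and partial sums $\Sigma_s$. In its $s$-th round it plays $i$ with probability $\frac12-\frac{\Sigma_{s-1}}{2b}$. Its expected loss is therefore smaller than the average loss of its two actions by
$$\sum_s\frac{\Sigma_{s-1}\delta_s}{2b}=\frac{\Sigma_b^2-\sum_s\delta_s^2}{4b}\ge\frac{\Sigma_b^2}{4b}-\frac14.$$
It changes its choice at most $\sum_s|\delta_s|/(2b)\le1/2$ times in expectation. By the definition of $\nu_i$ and by (3), the expected saving from duels is at least
$$\sum_{v\in S}\frac{12BY_v}{r(v)b_v}-\frac14\ge3\,\mathbb E\langle\kappa,\hat\ell^{\,2}\rangle-\frac14.$$

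**Total cost.** Replace each duel by a fair choice between its two actions. The action in any round then has law
$$\psi'+(1-|\psi'|)\frac{r-\psi}{1-|\psi|},\qquad\text{where }\psi'=\sum_{v\in S}\frac{\mu_vb_v}B\,\psi_v.$$
The definition of $b_v$ gives $\psi'\ge\psi$ and $|\psi'-\psi|\le1/B$. This law is thus at most $r+(\psi'-\psi)$, and its loss over the batch is at most $\langle r,\bar\ell\rangle+1$.

The window splits the batch into at most three intervals, so there are at most $3+\frac12$ switches in expectation. Subtract the saving from duels and average over $o$ to finish. ∎

Let $h_n(o,j)$ be the minimum, over paths from $o$ to $j$, of the largest value of $y_n$ on the path.

**Lemma B.1.** *In batch $n$ of Algorithm 2, every $o\in V_0$ satisfies*
$$\lambda(o)\le\frac\Gamma n\Big(5+16\sum_j\kappa_n(j)\big(n+h_n(o,j)\big)\Big).$$

*Proof.* Induced paths have finite length, and a chord strictly shortens any path of finite length. The tree paths from $o$ are therefore induced. Hence $S\subseteq U\cup\{o\}$ and $|S|\le\Gamma$.

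In the last term of $\lambda_v$, write $\bar\kappa(i)=\kappa(i)+(\bar\kappa(i)-\kappa(i))$ and use $\kappa(i)/r(i)\le4/n$. Summing over $v$ gives
$$\lambda(o)\le\frac{5\Gamma}n+2\sum_{v\in S}\frac{\bar\kappa(v)-\kappa(v)}{r(v)}=\frac{5\Gamma}n+2\sum_j\kappa(j)\sum_{v\text{ proper ancestor of }j}\frac1{r(v)}.$$
By (2), the inner sum is at most $8$ plus twice the length of the tree path to $j$. Some induced path attains $h=h_n(o,j)$, and its length is at most $4(\Gamma-1)(n+h)/n$. The inner sum is thus at most $8\Gamma(n+h)/n$. ∎

### B.2 Regret on the Estimated Losses

Let $N\le\bar N$ be the number of batches in the main loop. Let $t_n$ be the number of rounds played by the end of batch $n$, with $t_0=0$. We define $y_{N+1}$ and $w^\theta_{N+1}$ by the same formulas as before. Lemma 3.1 gives
$$0\le y_n\le n^2/8+n\ln K\le KT^2\qquad(n\le N+1).$$
Say that a scale $\theta$ *wins* if $|w_m^\theta|\ge1$ for some $m\le\min\{\theta,N\}$. Let $D$ be the largest winning scale, or $0$ if there is none.

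**Lemma B.2.** *On every run and for every action $i$,*
$$\sum_{n\le N}\langle p_n-e_i,\hat\ell_n\rangle\le3\sum_{n\le N}\langle\kappa_n,\hat\ell_n^{\,2}\rangle+\Lambda N-\frac D{4\Lambda}.$$

*Proof.* Put $\phi_n=\Phi_n(\hat L_n)-\Phi_n(\hat L_{n-1})$ and $d_n(j)=\hat\ell_n(j)-\phi_n$. Then $\|d_n\|_\infty\le n/4$. Jensen's inequality and the bound $e^{-z}\le1-z+z^2$ for $|z|\le1$ give
$$\phi_n\le\langle q_n,\hat\ell_n\rangle\le\phi_n+\langle q_n,\hat\ell_n^{\,2}\rangle/n.$$
Consequently $\phi_n^2\le2\langle q_n,\hat\ell_n^{\,2}\rangle$, and
$$\langle p_n,\hat\ell_n\rangle\le\phi_n+\langle q_n,\hat\ell_n^{\,2}\rangle/n+\langle x_n,d_n\rangle.\tag{4}$$
The derivative of $\Phi_n$ in $n$ is minus an entropy, so $0\le\Phi_n-\Phi_{n+1}\le\ln K$. It follows that
$$\sum_{n\le N}\phi_n\le\hat L_N(i)+N\ln K,\qquad y_{n+1}\ge y_n+d_n\ge0.\tag{5}$$

**Exploration.** Let $F_n(y)=\frac n4\sum_j\pi(j)\ln(1+y(j)/n)$. For $y\ge0$ this is nonnegative and nondecreasing in both $n$ and $y$. By (5) and the bound $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
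$$\langle u_n,d_n\rangle\le F_{n+1}(y_{n+1})-F_n(y_n)+\Big\langle\frac{u_n}{n+y_n},d_n^2\Big\rangle.$$
The telescoping terms sum to at most $F_{N+1}(y_{N+1})\le\Lambda N/2$.

**Bets.** By (5), $|w_{n+1}^\theta|\le\langle w_n^\theta,e^{-d_n/\theta}\rangle+Ke^{-\Lambda}$. While $\theta$ is active we have $\|d_n\|_\infty\le\theta$, so
$$\langle w_n^\theta,d_n\rangle\le\theta\big(|w_n^\theta|-|w_{n+1}^\theta|+Ke^{-\Lambda}\big)+\langle w_n^\theta/\theta,d_n^2\rangle.$$
Suppose $\theta$ is active exactly in batches $1,\dots,m-1$. The first terms sum to at most $\theta mKe^{-\Lambda}-\theta|w_m^\theta|\le1-\theta|w_m^\theta|$. If $\theta$ wins, then $|w_m^\theta|\ge1$. After summing over the $\Lambda$ scales and dividing by $4\Lambda$, these terms contribute at most $\frac14-\frac D{4\Lambda}$.

**Quadratic terms.** Let $\kappa_n'=\kappa_n-q_n/n$, so that $|\kappa_n'|\le|x_n|/n\le1/(2n)$. The quadratic terms of batch $n$ total
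$$\frac{\langle q_n,\hat\ell_n^{\,2}\rangle}n+\langle\kappa_n',d_n^2\rangle\le\frac{\langle q_n,\hat\ell_n^{\,2}\rangle}n+2\langle\kappa_n',\hat\ell_n^{\,2}\rangle+\frac{\phi_n^2}n\le3\langle\kappa_n,\hat\ell_n^{\,2}\rangle.$$
Now sum (4) and use $N\ln K+\Lambda N/2+1/4\le\Lambda N$. ∎

### B.3 Comparing the True and Estimated Landscapes

For a sequence $X$ indexed from zero, let $\operatorname{fall}_n(X)=\max_{m\le m'\le n}(X_m-X_{m'})$. For an ordered pair of actions $(i,j)$, define
$$A_t=L_t(i)-L_t(j),\qquad Z_n=\hat L_n(i)-\hat L_n(j),\qquad M_n=Z_n-A_{t_n}.$$
The sequence $A$ is deterministic, with steps of size at most one. By Lemma 3.1, $M$ stopped at $N$ is a martingale. The $n$-th steps of $Z$, $M$ and $(t_n)$ have size at most $n/2$.

The next lemma controls the estimate through its falls, without any bound on its variance.

**Lemma B.3.** *With probability at least $1-1/T$, the following holds for all ordered pairs and all $1\le n\le N$. With $f=\operatorname{fall}_n(Z)+n$,*
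$$-A_{t_n}\le10\Lambda f,\qquad Z_n\le4\Lambda(A_{t_n})_++63\Lambda^2f.$$

*Proof.* We use one fact twice: a martingale that starts at zero and stays at least $-c$ reaches $c$ with probability at most $1/2$. Fix an integer $1\le z\le T^2$.

**Step 1: a martingale cannot rise far without falling.** Let $\tau$ be the first $n$ with $\operatorname{fall}_n(M)>z$, capped at $\min\{z,N\}$. Up to time $\tau$, the process $M$ never falls by more than $2z$. From any stopping time, it therefore gains a further $2z$ by time $\tau$ with conditional probability at most $1/2$. Each such gain is at most $3z$, including the overshoot. So, except with probability $2^{-\Lambda}$,
$$M_n\le3\Lambda z\quad\text{for all }n\le\tau.$$

**Step 2: a large fall of $A$ forces a fall of $Z$.** Let $\tau'$ be the first $n$ with $\operatorname{fall}_n(Z)>z$, capped at $\min\{z,N\}$. We claim that, except with probability $2^{-\Lambda}$,
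$$\operatorname{fall}_{t_n}(A)<10\Lambda z\quad\text{for all }n\le\tau'.$$
Choose $s<s'$ with $A_s-A_{s'}\ge10\Lambda z$ and $s'$ minimal. If there is no such pair, the claim is trivial.

For $0\le k\le\Lambda$, let $c_k=A_s-10kz$, and let $s_k$ be the last time in $[s,s']$ at which $A\ge c_k$. These times are deterministic, and $A\le c_k+1$ on $[s_k,s']$. Let $\sigma_k$ be the first $n$ with $t_n\ge s_k$, or infinity if there is none.

Batches up to $\tau'$ have length at most $z$. Thus, whenever $\sigma_k\le n\le\min\{\sigma_\Lambda,\tau'\}$,
$$A_{t_{\sigma_k}}\ge c_k-z,\qquad A_{t_n}\le c_k+2z,\qquad Z_n-Z_{\sigma_k}\ge-2z.$$
On this range, $M_n-M_{\sigma_k}\ge-5z$. If $\sigma_{k+1}\le\tau'$, the middle inequality for $k+1$ gives $M_{\sigma_{k+1}}-M_{\sigma_k}\ge5z$. Hence
$$\mathbb P(\sigma_{k+1}\le\tau')\le\tfrac12\,\mathbb P(\sigma_k\le\tau'),$$
and so $\mathbb P(\sigma_\Lambda\le\tau')\le2^{-\Lambda}$. If the claim fails at some $n\le\tau'$, then $t_n\ge s'$ and $\sigma_\Lambda\le\tau'$. This proves the claim.

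**Step 3: combining the bounds.** A union bound over all pairs and all $z$ has failure probability at most $2K^2T^22^{-\Lambda}\le1/T$. For a given $n$, use Step 1 with $z=\lceil\max\{\operatorname{fall}_n(M),n\}\rceil$ and Step 2 with $z=\lceil\max\{\operatorname{fall}_n(Z),n\}\rceil$. We obtain
$$M_n\le3\Lambda(\operatorname{fall}_n(M)+n),\qquad\operatorname{fall}_{t_n}(A)\le10\Lambda f.$$
The second inequality gives the first assertion, since $A_0=0$.

For $s\le s'\le t_n$, we have $A_{s'}-A_s\le A_{t_n}+2\operatorname{fall}_{t_n}(A)$. Therefore $\operatorname{fall}_n(M)+n\le(A_{t_n})_++21\Lambda f$. Substituting into $Z_n=A_{t_n}+M_n$ gives the second assertion. ∎

**Lemma B.4.** *Let $Q=N+D$. On the event of Lemma B.3, for all $1\le n\le N$ and all $i$,*
$$y_n(i)\lesssim\Lambda g_{t_{n-1}}(i)+\Lambda^3Q,\qquad g_{t_{n-1}}(i)\lesssim\Lambda y_n(i)+\Lambda^4Q.$$

*Proof.* We first show that, for $m\le m'\le N$,
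$$y_m(i)-y_{m'}(i)\le2\Lambda Q+2y_m(i)/\Lambda^4.\tag{6}$$
Let $\theta$ be the least power of two that is at least $\max\{Q,y_m(i)/\Lambda^5\}$. If (6) fails, then $y_m(i)-y_{m'}(i)>\Lambda\theta$. Since $y_m\le KT^2$, this $\theta$ is one of the scales, and $w_{m'}^\theta(i)\ge1$. As $m'\le N\le\theta$, the scale $\theta$ wins. This contradicts $\theta\ge Q>D$.

Now fix $n$, and write $y=y_n$ and $g=g_{t_{n-1}}$. The case $n=1$ is immediate, so let $n\ge2$. For $m\le m'\le n$, inequality (6) gives
$$y_m(i)\le2y(i)+4\Lambda Q,\qquad y_m(i)-y_{m'}(i)\le3\Lambda Q+4y(i)/\Lambda^4.\tag{7}$$

Let $j$ minimize $y$. Then $y(j)\le n\ln K\le\Lambda Q$, so $0\le y_m(j)\le6\Lambda Q$ for all $m\le n$. Apply Lemma B.3 at index $n-1$ to the pair $(i,j)$. Here $Z_{m-1}=y_m(i)-y_m(j)$ and $A_{t_{n-1}}\le g(i)$. By (7), $f\le10\Lambda Q+4y(i)/\Lambda^4$. Hence
$$y(i)\le\Lambda Q+4\Lambda g(i)+630\Lambda^3Q+252\,y(i)/\Lambda^2.$$
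Since $252/\Lambda^2\le1/2$, the first assertion follows.

Next let $i^*$ satisfy $g(i^*)=0$. The first assertion gives $y(i^*)\lesssim\Lambda^3Q$. For the pair $(i^*,i)$ we have $-A_{t_{n-1}}=g(i)$, and (7) gives
$$f\le\max_{m\le n}y_m(i^*)+\max_{m\le n}y_m(i)+N\lesssim y(i)+\Lambda^3Q.$$
Lemma B.3 now gives the second assertion. ∎

### B.4 Proof of Theorem 3.2

**The worst-case procedure.** Split the remaining rounds into at most $\bar N$ blocks, each of length at most $\tau=\lceil T/\bar N\rceil$. Fix a minimum dominating set and assign each action to a member that observes it. In each block, play one action drawn from exponential weights, except in one uniformly random round, where a uniformly random member of the dominating set is played.

Importance weighting gives nonnegative unbiased estimates of the block losses, with second moments at most $\gamma\tau^2$. The standard bound for exponential weights then gives regret at most $4\bar N+\tau\sqrt{2\gamma\bar N\ln K}$. If $\bar N<T$, then $\bar N^3\ge\gamma T^2$, and this bound is $\lesssim\Lambda\bar N$. If $\bar N=T$, the regret is trivially at most $2\bar N$. The procedure runs only when $N=\bar N$.

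**Reduction to the number of batches.** Whether batch $n$ takes place, its inputs, and its length are all determined by the earlier batches. We may therefore apply Lemma 3.1 conditionally and sum over $n$. Its negative terms cancel the quadratic terms of Lemma B.2. Including the worst-case procedure, we get
$$R_T\le\mathbb E\Big[c\Lambda N-\frac D{4\Lambda}\Big]\tag{8}$$
for an absolute constant $c$. Since $N\le\bar N$, this proves $R_T\lesssim\Lambda\gamma^{1/3}T^{2/3}$.

**Counting the batches.** We claim that $\langle\kappa_n,y_n\rangle\lesssim\Lambda^5$. The term $\langle q_n,y_n\rangle/n$ is the entropy of $q_n$, and the term involving $u_n$ is at most $1/4$. For an active scale we have $|w_n^\theta|<1$ and $w_n^\theta(j)\le ne^{-\Lambda}\exp(\Lambda^5-y_n(j)/\theta)$. Therefore
$$\langle w_n^\theta,y_n/\theta\rangle\le\Lambda^5+\sum_jw_n^\theta(j)\big(y_n(j)/\theta-\Lambda^5\big)_+\le\Lambda^5+Kne^{-\Lambda},$$
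which proves the claim.

Work on the event of Lemma B.3. A root $o\in V_0$ has $y_n(o)\le n\ln(2K)\le\Lambda Q$. Take the path from $o$ to $j$ that shallowness provides at time $t_{n-1}$. Apply the second inequality of Lemma B.4 to its ends, and the first inequality to all its vertices. This gives
$$h_n(o,j)\lesssim\Lambda^5\big(\rho y_n(j)+\rho Q+H\big).$$
Since $|\kappa_n|\le2/n$ and $Q\ge n$, Lemma B.1 yields
$$\lambda(o)\lesssim\Lambda^{10}\Gamma(\rho Q+H)/n^2.$$

Only the last batch can be cut short by the horizon. For $n<N$, the length $B_n$ thus satisfies $B_n+1\ge1/(200\max_o\lambda(o))$. Summing over $n<N$ and using $\sum_n(B_n+1)\le2T$, we obtain
$$N^3\lesssim\Lambda^{10}\Gamma T(\rho N+\rho D+H).$$
Consequently,
$$\Lambda N\lesssim\Lambda^6\sqrt{\rho\Gamma T}+\Lambda^5(\Gamma HT)^{1/3}+(\Lambda^{13}\rho\Gamma TD)^{1/3}.$$
For any absolute constant $c'$,
$$\sup_{D\ge0}\Big\{c'(\Lambda^{13}\rho\Gamma TD)^{1/3}-\frac D{4\Lambda}\Big\}\lesssim\Lambda^7\sqrt{\rho\Gamma T}.$$
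Substitute these bounds into (8). The complement of the event of Lemma B.3 contributes at most $c\Lambda$, because $N\le T$. ∎

## C Lower Bound for Sequences of Bounded Depth

**Stochastic process.** Let $\operatorname{pa}(t)$ be $t$ minus the largest power of two dividing $t$. Set $W_0=0$ and $W_t=W_{\operatorname{pa}(t)}+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma=1/(16\Lambda)$.

Let $\omega=\lfloor\log_2T\rfloor+1\le\Lambda$. Dekel et al. (2014, Lemma 2) show that each $W_t$ is a sum of at most $\omega$ of the $\xi$'s, and that each round lies in at most $\omega$ of the intervals $(\operatorname{pa}(t),t]$. In particular, an action sequence with $J$ switches has $a_t\ne a_{\operatorname{pa}(t)}$ for at most $\Lambda J$ rounds.

**Lemma C.1.** *Let $\sqrt T\le H\le T$. Let $C\subseteq V$ induce a tree, with $C=V$ or $|C|=4$. Suppose an algorithm has regret at most $R$ on every sequence of depth at most $H$. Then there are numbers $T_v\ge0$, for $v\in C$, with*
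$$\sum_{v\in C}T_v\le T,\qquad\sum_{v\text{ not a leaf of }C}T_v\le\frac{16RT}H,$$
*such that every path $P$ in $C$ between two distinct leaves satisfies*
$$\Lambda R\gtrsim\min\big\{T^{2/3},\,T\sqrt{\mathcal R(P)}\big\},\qquad\text{where }\ \mathcal R(P)=\sum_{vv'\text{ edge of }P}\frac1{T_v+T_{v'}}.$$

*Proof.* **Constructing the losses.** Let $\Delta(v)$ be $0$ on the leaves of $C$ and $H/(8T)$ on its other vertices. Let $0<\epsilon\le1/8$.

A *tilt* along a path $P$ from a leaf $i$ to a leaf $j$ is a function $f$ that increases weakly along $P$, from $f(i)=0$ to $f(j)=\epsilon$. Every other vertex of $C$ takes the value of the nearest vertex of $P$ in the tree. Outside $C$ we set $f=0$.

For $\chi\in\{-1,0,1\}$, let $\mathbb P_\chi$ be the law under which
$$\ell_t(v)=\operatorname{clip}_{[0,1]}\big(\tfrac12+W_t+\zeta_t(v)+\Delta(v)+\chi f(v)\big)\quad(v\in C),\qquad\ell_t(v)=1\quad(v\notin C).$$
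The $\zeta_t(v)$ are further independent $\mathcal N(0,\sigma^2)$ variables. Note that $\mathbb P_0$ does not depend on $f$.

**Depth.** By Gaussian tail bounds, with probability at least $1-T^{-7}$ we have, for all $t$ and $v$,
$$|W_t|\le\tfrac1{16},\qquad|\zeta_t(v)|\le\tfrac1{16},\qquad\Big|\sum_{s\le t}\zeta_s(v)\Big|\le\tfrac{\sqrt T}4.$$
On this event nothing is clipped, and the losses in $C$ are at most $7/8$.

The function $f$ is monotone along every path in $C$. On such a path, $L_t$ therefore exceeds its larger endpoint value by at most $H/8+\sqrt T/2\le H$. A vertex outside $C$ has the largest possible cumulative loss, so any path serves for a pair containing it. Thus the depth is at most $H$.

**Regret.** Let $J$ be the number of switches. For a leaf $i$, put $\delta(v)=\Delta(v)+\chi(f(v)-f(i))$ for $v\in C$, and $\delta(v)=1/8$ otherwise. On the event above, the realized regret against $i$ is at least
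$$J+\sum_t\delta(a_t)+\sum_{t:\,a_t\in C}\big(\zeta_t(a_t)-\zeta_t(i)\big).$$
The last sum has mean zero and variance at most $T$. The complement of the event contributes at most $2T^{-6}+T^{-3}\le1$ to the expectation of this expression. Also $R\ge1$, because the first action counts as a switch. Hence
$$\mathbb E_\chi\Big[J+\sum_t\delta(a_t)\Big]\le2R.\tag{9}$$

Let $T_v$ be the expected number of plays of $v$ under $\mathbb P_0$. Taking $\chi=0$ in (9) gives the stated bound on the non-leaves. It also gives $\mathbb E_0J\le2R$ and $\sum_{v\notin C}T_v\le16R$.

**Information.** Given a path $P$ from $i$ to $j$, let $f$ increase by $\epsilon/((T_v+T_{v'})\mathcal R(P))$ across each edge $vv'$ of $P$. If $\mathcal R(P)=\infty$, put the whole increase on an edge with $T_v+T_{v'}=0$. In both cases,
$$\sum_{vv'\text{ edge of }C}(T_v+T_{v'})\big(f(v)-f(v')\big)^2=\frac{\epsilon^2}{\mathcal R(P)}.$$

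In round $t$, reveal to the player the number $W_t+\chi f(a_t)$. For each $v\in C$ observed by $a_t$, reveal also $\zeta_t(v)+\chi(f(v)-f(a_t))$. These numbers determine the actual feedback.

Conditionally on the numbers revealed earlier and on the player's randomness, they are independent Gaussians of variance $\sigma^2$. Relative to $\mathbb P_0$, their means are shifted by $\chi(f(a_t)-f(a_{\operatorname{pa}(t)}))$ and $\chi(f(v)-f(a_t))$ respectively, where $f(a_0)=0$. An action outside $C$ observes at most four vertices of $C$. The chain rule therefore bounds the relative entropy between the laws of the transcripts by
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\pm1})\le\frac{\epsilon^2}{2\sigma^2}\Big(2\Lambda R+\frac1{\mathcal R(P)}+64R\Big).$$

Choose $\epsilon=c\sigma\min\{\sqrt{\mathcal R(P)},(\Lambda R)^{-1/2}\}$ for a small absolute constant $c$. Then $\epsilon\le1/8$, and by Pinsker's inequality both total variation distances are at most $1/4$.

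Apply (9) with $\chi=1$ and the leaf $i$, and again with $\chi=-1$ and the leaf $j$. Adding the two bounds gives
$$4R\ge\mathbb E_1\sum_tf(a_t)+\mathbb E_{-1}\sum_t\big(\epsilon-f(a_t)\big)\ge\frac{\epsilon T}2.$$
Substituting the value of $\epsilon$ proves the lemma. ∎

*Proof of Theorem 4.1.* In each case we bound $\mathcal R(P)$ from below and solve the inequality of Lemma C.1 for $R$.

(a) Let $C$ be the induced four-vertex path. Its middle edge joins two non-leaves, so $\mathcal R(P)\ge H/(16RT)$. The claim follows, since $(HT)^{1/3}\le T^{2/3}$.

(b) Let $C=V$. There are $K-3$ edges between non-leaves, and their values $T_v+T_{v'}$ sum to at most $32RT/H$. By Cauchy–Schwarz,
$$\mathcal R(P)\ge\frac{(K-3)^2H}{32RT}\gtrsim\frac{\Gamma H}{RT}.$$

(c) Let $C=V$, and let $P$ end at the least-played leaf. The edge at that leaf gives
$$\mathcal R(P)\ge\Big(\frac{16RT}H+\frac T{K-1}\Big)^{-1}.$$

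(d) Let $C=V$. If $K=2$, then $\Gamma=1$ and $\mathcal R(P)\ge1/T$. Otherwise $\Gamma\ge2$. Root the tree and set
$$\pi'(v)=\frac1{2T}\Big(T_v+\sum_{i\in\operatorname{ch}(v)}T_i\Big).$$
This vector has total mass at most one. By the definition of $\Gamma$, some path $P$ has $\sum_{v\in\operatorname{int}(P)}1/\pi'(v)\ge\Gamma-1$. Extend $P$ until both its ends are leaves.

Each interior vertex $v$ of $P$ has a child $i$ on $P$, and $T_v+T_i\le2T\pi'(v)$. Different vertices $v$ give different edges. Hence $\mathcal R(P)\ge(\Gamma-1)/(2T)\ge\Gamma/(4T)$. ∎
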